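\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1.}}
\newcommand{\pf}[1]{\bigskip\noindent{\em Proof of Lemma \ref{#1}}.}

\begin{document}

\begin{center}
{\large\sc Bandwidth selection for stationary random fields:\\
the critical exponent of physical dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the data-driven choice of the bandwidth of the Parzen-Rosenblatt estimator for a real field
$X_i=g(\varepsilon_{i-s};\,s\in\Z^d)$ with i.i.d.\ innovations and a bounded marginal density. The kernel is an even
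probability density with finite variance whose Fourier transform is $O(|t|^{-\sigma})$ for some $\sigma>1$. Suppose that
the $\mathbb L^2$ physical dependence coefficients are $O(|i|^{-\gamma})$. If $\gamma>3d/2$, least squares
cross-validation over all positive bandwidths, with equal observations left out together, attains the integrated squared
error of the best bandwidth up to a factor which tends to one in probability. This version of Stone's theorem holds on
arbitrary finite regions of growing size and requires no mixing, no smoothness of the density and no joint densities.
If $\gamma\le 3d/2$, no estimator does as well as the best bandwidth for all such fields, even on cubes. For $\gamma<3d/2$
this remains so among fields with a Lipschitz marginal density and uniformly bounded bivariate densities.
\end{abstract}

\section{Introduction and main results}

Given real observations $X_1,\dots,X_N$ with a common density $f$, the estimator of Rosenblatt \cite{Ros} and Parzen
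\cite{Parzen} is $N^{-1}\sum_i K_b(x-X_i)$, where $K_b(x)=b^{-1}K(x/b)$. The best value of the bandwidth $b$ depends on
$f$, so it has to be found from the data. The classical method is the least squares cross-validation of Rudemo
\cite{Rudemo} and Bowman \cite{Bowman}. After work of Hall \cite{Hall}, Stone \cite{Stone} showed that for independent
observations it is asymptotically as good as the best bandwidth for the sample at hand, as soon as $f$ is bounded.

Much more is assumed in the known results for dependent data. Hart and Vieu \cite{HV} and Kim and Cox \cite{KC} treat
strongly mixing sequences, with regularity conditions on the densities and a restricted range of bandwidths. Hall et
al.\ \cite{HLT95} and Claeskens and Hall \cite{CH} study bandwidth choice for particular models, including models with
long memory. For sequences which need not be strongly mixing, Gannaz and Wintenberger \cite{GW} obtain nearly minimax
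rates by wavelet thresholding, and Lerasle \cite{Le09,Le11} obtains oracle inequalities for projection estimators. Those
of \cite{Le11} have leading constant tending to one, and the $\tau$-mixing exponent required in \cite{Le09} is larger
than $5$. We know of no result which says how much dependence is compatible with an optimal choice of the bandwidth.

We address this question for the random fields
\begin{equation}\label{field}
X_i=g(\varepsilon_{i-s};\,s\in\Z^d),\qquad i\in\Z^d,
\end{equation}
where the $\varepsilon_j$ are i.i.d.\ and $g$ is real and measurable. El Machkouri \cite{EM} proved that the kernel
estimator of such a field is asymptotically normal on arbitrary regions, for deterministic bandwidths, and left the
data-driven choice of the bandwidth as an open task. His conditions involve the physical dependence coefficients of Wu
\cite{Wu}, namely $\delta_i=\|X_i-X_i^*\|_2$, where $X_0\in\mathbb L^2$ and $X_i^*$ is computed with $\varepsilon_0$
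replaced by an independent copy. He assumes that $\sum_i|i|^{5d/2}\delta_i<\infty$, with $|i|=\max_k|i_k|$, and that the
pairs $(X_0,X_i)$, $i\ne0$, have uniformly bounded densities.

We use the following coupling, as in H\"ormann and Kokoszka \cite{HK}. Attach to each site $i$ its own independent copy
$(\varepsilon^{(i)}_j)_{j}$ of the innovations. For $m\in\N$, let $X_i^{(m)}$ be computed like $X_i$, with
$\varepsilon_j^{(i)}$ in place of $\varepsilon_j$ whenever $|j-i|>m$, and put $X^{(\infty)}=X$. These fields are jointly
stationary and have the same marginal law. The field $X^{(m)}$ is $2m$-dependent. Let
$$r(m)=\|X_0-X_0^{(m)}\|_2 .$$
If $X_0\in\mathbb L^2$, then $r(m)^2/2$ is the stability coefficient of Hallin et al.\ \cite{HLT04}, and the Efron-Stein
inequality gives
\begin{equation}\label{ES}
r(m)^2\le\sum_{|i|>m}\delta_i^2 .
\end{equation}
\underline{\em Linear random fields}: if $X_i=\sum_sa_s\varepsilon_{i-s}$, with centered innovations of variance one,
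then $\delta_i^2=2a_i^2$.\\
\underline{\em Volterra fields}: if $X_i=\sum_{s\ne t}a_{s,t}\varepsilon_{i-s}\varepsilon_{i-t}$, with the same
innovations, then $\delta_i^2=2\sum_{s\neq i}(a_{i,s}+a_{s,i})^2$.

\medskip
The field is observed on finite sets $\Lambda_n\subset\Z^d$ of any shape, with $|\Lambda_n|\to\infty$. We write
$\|\cdot\|$ for the norm of $\mathbb L^2(\R)$ and we set
$$
f_{n,b}(x)=\frac1{|\Lambda_n|}\sum_{i\in\Lambda_n}K_b(x-X_i),\qquad \ISE_n(b)=\|f_{n,b}-f\|^2,
$$
\begin{equation}\label{CV}
\CV_n(b)=\|f_{n,b}\|^2-\frac{2}{|\Lambda_n|^2}\sum_{\substack{i,j\in\Lambda_n\\ X_i\ne X_j}}K_b(X_i-X_j).
\end{equation}
When there are no ties, (\ref{CV}) is Stone's criterion. It uses neither the positions of the sites nor any information
on the dependence. Our assumptions are as follows.
\begin{itemize}
\item[\textbf{(A1)}] $X_0$ has a bounded density $f$.
\item[\textbf{(A2)}] $r(m)\le\kappa m^{-\beta}$ for all $m\geq1$, with some $\kappa>0$ and $\beta>d$.
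\item[\textbf{(A3)}] $K$ is an even continuous probability density with finite variance, and its Fourier transform
satisfies $\widehat K(t)=O(|t|^{-\sigma})$ for some $\sigma>1$.
\end{itemize}
By (\ref{ES}), \textbf{(A2)} holds if $\delta_i=O(|i|^{-\gamma})$ with $\gamma>3d/2$, or if
$\sum_i|i|^a\delta_i<\infty$ with $a>d$. The Epanechnikov, triangular, biweight and Gaussian kernels satisfy
\textbf{(A3)}. The function $\CV_n$ is continuous, tends to $+\infty$ at $0$ and tends to $0$ at infinity. We let
$\hat b_n$ be any random bandwidth such that
$$\CV_n(\hat b_n)\le\inf_{b>0}\CV_n(b)+|\Lambda_n|^{-1}.$$
For a finite nonempty set $\Lambda$, the mean multiplicity of the observed values is
$$
\tau_\Lambda=\frac1{|\Lambda|}\,\#\{(i,j)\in\Lambda^2\,;\,X_i=X_j\}\ \ge1 .
$$
We put $\tau_n=\tau_{\Lambda_n}$, $B(b)=\|K_b*f-f\|^2$ and
$$
R_n(b)=B(b)+\frac{\|K\|^2}{|\Lambda_n|b},\qquad \widetilde R_n(b)=B(b)+\frac{\tau_n\|K\|^2}{|\Lambda_n|b}.
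$$

\begin{Th}\label{optimal}
If \textbf{\emph{(A1)}}, \textbf{\emph{(A2)}} and \textbf{\emph{(A3)}} hold and $|\Lambda_n|\to\infty$, then, in
probability,
$$
\sup_{b>0}\left|\frac{\ISE_n(b)}{\widetilde R_n(b)}-1\right|\longrightarrow0
\qquad\text{and}\qquad
\frac{\ISE_n(\hat b_n)}{\inf_{b>0}\ISE_n(b)}\longrightarrow1 .
$$
\end{Th}

\rem{1} Suppose in addition that $\P(X_0=X_j)=0$ for $j\ne0$, so that $\widetilde R_n=R_n$. The mean integrated squared
error of an i.i.d.\ sample of size $|\Lambda_n|$ is $R_n(b)-\|K_b*f\|^2/|\Lambda_n|$, and we shall see that
$|\Lambda_n|\inf R_n\to\infty$. Hence the error of the cross-validated estimator is equivalent to the best risk under
independence, with the same constant.

\rem{2} If $f''\in\mathbb L^2(\R)$, then $B(b)\sim\frac14(\int x^2K)^2\|f''\|^2b^4$ as $b\to0$. The sequence $(\tau_n)$
is tight by Theorem \ref{wiener} below. So Theorem \ref{optimal} shows that $\hat b_n^5$ is equivalent in probability to
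$\tau_n\|K\|^2/\big((\int x^2K)^2\|f''\|^2|\Lambda_n|\big)$.

\rem{3} Independent observations satisfy \textbf{(A2)} with $r=0$, and \textbf{(A1)} is Stone's condition. His theorem
gives almost sure convergence and covers random vectors, whereas ours is in probability and for real observations.

\medskip
The next result shows that when the exponent in \textbf{(A2)} is lowered to $d$, every method fails.

\begin{Th}\label{impossible}
Assume \textbf{\emph{(A3)}}, let $\Lambda_n=\{1,\dots,n\}^d$ and let $\lambda>1$. For each $n$, let $\tilde f_n$ be any
measurable function of $(X_i)_{i\in\Lambda_n}$ with values in $\mathbb L^2(\R)$. In each of the two classes below there
is a field of the form \emph{(\ref{field})} such that
$$
\limsup_{n\to\infty}\P\Big(\|\tilde f_n-f\|^2>\lambda\inf_{b>0}\ISE_n(b)\Big)>0
\quad\text{and}\quad
\limsup_{n\to\infty}\frac{\E\|\tilde f_n-f\|^2}{\inf_{b>0}\E\,\ISE_n(b)}\ge\lambda .
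$$
\begin{itemize}
\item[\emph{(a)}] Fields with values in $[0,1]$, with $f\le2$ and $\delta_i=O(|i|^{-3d/2})$, hence $r(m)=O(m^{-d})$.
\item[\emph{(b)}] For any given $0<\gamma<3d/2$: fields with $\delta_i=O(|i|^{-\gamma})$ such that $f$ is positive,
bounded and Lipschitz and the pairs $(X_0,X_i)$, $i\ne0$, have uniformly bounded densities.
\end{itemize}
\end{Th}

\rem{4} Consider the fields with a bounded marginal density, observed on cubes, and a kernel satisfying \textbf{(A3)}.
A selector which is asymptotically optimal for all those with $\delta_i=O(|i|^{-\gamma})$ exists if and only if
$\gamma>3d/2$. For the condition $r(m)=O(m^{-\beta})$, one exists if and only if $\beta>d$. In particular the usual
short memory condition $\sum_i\delta_i<\infty$ is not enough. For the condition $\sum_i|i|^a\delta_i<\infty$, our
results give a positive answer when $a>d$ and a negative one when $a<d/2$. They do not settle the values in between.

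\medskip
Theorem \ref{optimal} is derived from a property of the empirical characteristic function. Let
$$
\varphi(t)=\E e^{\mathrm itX_0}\qquad\text{and}\qquad e_\Lambda(t)=\frac1{|\Lambda|}\sum_{j\in\Lambda}e^{\mathrm itX_j}-\varphi(t).
$$
For a fixed sample, Wiener's theorem on the atoms of a measure says that the average of $|\Lambda||e_\Lambda|^2$ over
$[-T,T]$ tends to $\tau_\Lambda$ as $T\to\infty$. We show that such averages converge uniformly in $\Lambda$.

\begin{Th}\label{wiener}
Assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}}. Let $\psi$ be even and continuous, with $\psi(t)=O(|t|^{-\sigma})$
for some $\sigma>1$. Then
$$
\lim_{b_0\to0}\ \sup_\Lambda\ \E\sup_{0<b\le b_0}\left|\,|\Lambda|\,b\int_\R\psi(bt)|e_\Lambda(t)|^2dt-\tau_\Lambda\int_\R\psi(t)dt\right|=0 .
$$
Moreover $\sup_\Lambda\E(\tau_\Lambda+\Xi_\Lambda)<\infty$, where
$\Xi_\Lambda=\sup_{T\ge1}\frac{|\Lambda|}{T}\int_{-T}^T|e_\Lambda(t)|^2dt$.
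\end{Th}

The exponent $d$ in \textbf{(A2)} first appears in the following lemma, which takes the place of an assumption on joint
densities. Let $G$ be the distribution function of the difference of two independent copies of $X_0$.

\begin{lemma}\label{key}
Assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}} and put $\alpha=\frac23(\beta-d)$. There is $\kappa>0$ such that, for
all $m,m'\in\N\cup\{\infty\}$, $u\in\R$ and $\ell\ge1$,
$$
\sum_{|j|>\ell}\left|\P\big(X_0^{(m)}-X_j^{(m')}\le u\big)-G(u)\right|\le\kappa\,\ell^{-\alpha}.
$$
\end{lemma}

The usual coupling argument bounds each term by $\kappa|j|^{-2\beta/3}$, which is summable only for $\beta>3d/2$. We
treat a whole dyadic shell of sites at once. Its contribution is controlled by the maximal function of its empirical
measure, and this is controlled in turn by the contributions of the smaller shells.

\section{Illustration}

We give three examples with the Epanechnikov kernel, for which $K(0)=3/4$ and $\|K\|^2=3/5$. They rest on exact
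computations and not on simulation.

Consider first a linear field with a bounded marginal density and $\sum_{|s|>m}a_s^2=O(m^{-2\beta})$, $\beta>d$. It has no
ties. Indeed, suppose that $X_0-X_j=\sum_s(a_s-a_{s+j})\varepsilon_{-s}$ has an atom for some $j\ne0$. By L\'evy's
theorem, the product of the largest point masses of the summands is positive. So $\varepsilon_0$ has an atom and only
finitely many of the differences $a_s-a_{s+j}$ are nonzero. Being square summable, $(a_s)$ then has finite support, and
$X_0$ has an atom, a contradiction. Thus ordinary cross-validation is optimal. This covers the autoregression
$X_{i,j}=0.2X_{i-1,j}+0.7X_{i,j-1}+\varepsilon_{i,j}$ with uniform innovations which is simulated in \cite{EM}.

Next, let $d=1$ and $X_i=\sum_{k\ge0}2^{-k-1}\varepsilon_{i-k}$, where the $\varepsilon_j$ are fair signs. This sequence
is not strongly mixing (see \cite{Andrews}), its density is discontinuous, and no pair $(X_0,X_j)$ has a density. The
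preceding paragraph applies all the same.

Finally, let $d=1$, $\Lambda_n=\{1,\dots,n\}$ and $X_i=\max(\varepsilon_i,\varepsilon_{i-1},\varepsilon_{i-2})$ with
standard normal innovations. Here $\P(X_0=X_1)=1/2$ and $\P(X_0=X_2)=1/5$, so $\tau_n\to12/5$. Let $\CV_n^\circ$ be the
ordinary criterion, in which the sum in (\ref{CV}) runs over all $i\ne j$. Then
$$
\lim_{b\to0}nb\,\CV_n^\circ(b)=\tau_n\|K\|^2-2K(0)(\tau_n-1)=\frac32-\frac9{10}\tau_n ,
$$
which is eventually negative. So $\CV_n^\circ$ is unbounded below, as is known to happen for rounded data \cite{Silverman}.
The criterion (\ref{CV}) is optimal by Theorem \ref{optimal}.

\section{Proofs}

The lemmas are proved in the appendix. The letters $\kappa$ and $\eta$ stand for positive constants which may change from
line to line and never depend on the region or on the bandwidth. We write $N$ for the cardinality of the region and
$\phi$ for the standard normal density.

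\subsection{Proof of Theorem \ref{optimal}}

We use Theorem \ref{wiener}, which is proved independently in Section \ref{sec:wiener}, and the following lemma.

\begin{lemma}\label{linear}
Assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}}. If $S\ge1$ and $v$ is a deterministic complex square integrable
function which vanishes outside $[-S,S]$, then
$\E\big(\mathrm{Re}\int e_\Lambda\bar v\big)^2\le\kappa S^{1-\eta}\|v\|^2/N$.
\end{lemma}

We drop the index $n$. Put $(u,v)=\frac1{2\pi}\mathrm{Re}\int u\bar v$ and $[u]=(u,u)^{1/2}$. For a function $\psi$ of
the frequency, write $\psi^b(t)=\psi(bt)$. Let $k=\widehat K$ and $w=2k-k^2=1-(1-k)^2$. By Plancherel's formula and
Fourier inversion, $B(b)=[(1-k^b)\varphi]^2$ and
\begin{align}
\ISE(b)&=B(b)+\big((k^b)^2e,e\big)-2\big(e,k^b(1-k^b)\varphi\big),\label{ise}\\
\CV(b)+\|f\|^2&=B(b)+\frac{2K(0)\tau}{Nb}-(w^be,e)-2(e,w^b\varphi).\label{cv}
\end{align}
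This spectral form of the criterion is standard (see \cite{Silverman}). From the definition of $\Xi$ and a dyadic
decomposition, for $S\ge1$ and $p>1$,
\begin{equation}\label{Xi}
\int_{|t|\le S}|e|^2\le\frac{\Xi S}{N},\qquad \int_{|t|>S}|t|^{-p}|e|^2\le\kappa_p\frac{\Xi S^{1-p}}{N}.
\end{equation}

{\em The critical frequency}. Put $R^*=\inf_bR(b)$ and $T=NR^*$. Since $K$ is a probability density,
\begin{equation}\label{gap}
\inf_{|t|\ge a}(1-k(t))>0\qquad\text{for all }a>0.
\end{equation}
As $\varphi$ does not vanish near $0$, it follows that $\inf_{b\ge b_0}B(b)>0$ for every $b_0>0$. Hence
$\liminf T\ge\|K\|^2/b_0$ for every $b_0$, that is, $T\to\infty$. A bandwidth $b^*$ with $R(b^*)\le2R^*$ satisfies
$b^*T\ge\|K\|^2/2$ and $B(b^*)\le 2R^*$. So (\ref{gap}) also gives
\begin{equation}\label{tail}
[\varphi\ind{|t|>aT}]^2\le\kappa_aR^*\qquad\text{for all }a>0 .
\end{equation}

{\em Quadratic terms}. For $\psi=k^2$ and $\psi=w$, we have
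\begin{equation}\label{quad}
\sup_{b>0}\frac1{R(b)}\left|(\psi^be,e)-\frac{\tau}{2\pi Nb}\int\psi\right|\longrightarrow0\quad\text{in probability}.
\end{equation}
Indeed, since $R(b)\ge\|K\|^2/(Nb)$, Theorem \ref{wiener} shows that the supremum over $b\le b_0$ has small mean for small
$b_0$, uniformly in $n$. For $b>b_0$, both terms are at most $\kappa_{b_0}(\Xi+\tau)/N$ by (\ref{Xi}), while
$NR(b)\ge T\to\infty$. Note that $\frac1{2\pi}\int k^2=\|K\|^2$ and $\frac1{2\pi}\int w=2K(0)-\|K\|^2$.

\medskip
{\em Linear terms}. We claim that, for $\psi=k(1-k)$ and $\psi=w$ and for every $a\in(0,1)$,
\begin{equation}\label{lin}
\sup_{b>0}\frac{|(e,\psi^b\varphi\ind{|t|>aT})|}{R(b)}\longrightarrow0\quad\text{in probability}.
\end{equation}
Fix $A\ge1$ and consider first the frequencies $aT<|t|\le AT$. If $b=y/T$ with $y$ fixed, Lemma \ref{linear} and
(\ref{tail}) show that their contribution has second moment at most $\kappa_a(AT)^{1-\eta}R^*/N=o(R^{*2})$. The
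functions $s\mapsto\psi(ys)$, $y>0$, form a relatively compact family for the uniform norm on $\{a\le|s|\le A\}$, because
$\psi$ is continuous and vanishes at infinity. Replacing one of them by the nearest member of a finite $\zeta$-net
changes the contribution by at most
$$
\zeta\,[e\ind{|t|\le AT}]\,[\varphi\ind{|t|>aT}]\le\kappa_a\zeta(A\Xi)^{1/2}R^* .
$$
Since $\zeta$ is arbitrary, these frequencies contribute $o_\P(R^*)$, uniformly in $b$.

By (\ref{tail}), the frequencies $|t|>AT$ contribute at most $\kappa\sqrt{R^*}\,[\psi^be\ind{|t|>AT}]$. If
$bT\ge A^{-1/2}$, then (\ref{Xi}) gives
$$
[\psi^be\ind{|t|>AT}]^2\le\kappa\,\Xi\, b^{-2\sigma}(AT)^{1-2\sigma}/N\le\kappa\,\Xi A^{1-\sigma}R^* .
$$
If $bT<A^{-1/2}$, then $b\le1$ for large $n$, so $[\psi^be]^2\le\kappa\Xi/(Nb)$, and also $R^*\le A^{-1/2}/(Nb)$. In both
cases the contribution is at most $\kappa\,\Xi^{1/2}(A^{(1-\sigma)/2}+A^{-1/4})R(b)$. Letting $n\to\infty$ and then
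$A\to\infty$, we get (\ref{lin}).

For the remaining frequencies, let $\chi=k$ or $\chi=1-k$. As soon as $aT\ge1$,
\begin{equation}\label{low}
\big|\big(e,\chi^b(1-k^b)\varphi\ind{|t|\le aT}\big)\big|\le2\,(\Xi aR^*)^{1/2}B(b)^{1/2}\le2\,(a\Xi)^{1/2}R(b).
\end{equation}

{\em Conclusion}. The variable $C=-\|f\|^2-2(e,\varphi\ind{|t|\le aT})$ does not depend on $b$. We insert (\ref{quad}),
(\ref{lin}) and (\ref{low}) in (\ref{ise}) and (\ref{cv}), using $w=1-(1-k)^2$ on $\{|t|\le aT\}$ and
$R\le\widetilde R$. For all $b>0$, we obtain
$$
|\ISE(b)-\widetilde R(b)|\le\Delta\widetilde R(b)\qquad\text{and}\qquad|\CV(b)-C-\widetilde R(b)|\le\Delta\widetilde R(b),
$$
where $\Delta=4(a\Xi)^{1/2}+o_\P(1)$. By the definition of $\hat b$, the second inequality yields
$$
(1-\Delta)\widetilde R(\hat b)\le(1+\Delta+T^{-1})\inf_{b>0}\widetilde R(b).
$$
Since $\Xi$ is tight and $a$ is arbitrary, both assertions of Theorem \ref{optimal} follow.

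\subsection{Proof of Theorem \ref{impossible}}

We make one oscillation of the density, of frequency $t$, depend on signs which are shared by many more than $t$ sites.
The error on this single coefficient then dominates the rest of the variance, and the data do not reveal whether it
should be smoothed out. The last step is a two-point argument with unequal risks, of the kind used by Lepski \cite{Lepski}
and Brown and Low \cite{BL}.

\medskip
{\em Parameters}. In case (a), put $a_k=1$ and $\rho=3/2$, and let $\Psi$ be the $2$-periodic function equal to $-1$ on
$[0,1)$ and to $1$ on $[1,2)$. In case (b), put $a_k=2^{-k-1}$, $\rho=4$ and $\Psi=\sin$. Let $A>0$ and $D\ge1$ be
constants to be chosen, and let $t_k=2^{l_k}$, $k\ge1$, for a rapidly increasing sequence of positive integers $l_k$. Let
$m_k$ be the least integer such that $V_k:=(2m_k+1)^d\ge Dt_k/a_k^2$, with $m_k\geq 1$. We set
$$
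n_k=\lceil t_k^{\rho/d}\rceil,\qquad N_k=n_k^d,\qquad\theta_k=A\sqrt{V_k/N_k},\qquad s_k=a_k\sqrt{V_k/N_k}.
$$
Thus $a_k\theta_k=As_k$, $s_k^2\ge Dt_k/N_k$, and $s_k^2$ is of order $Dt_k^{1-\rho}$. The $t_k$ are chosen last, each one
large enough in terms of the previous ones. In particular we require $\theta_k\le2^{-k-1}$, $n_k\ge2m_k$ and
$m_{k+1}\ge2m_k$.

\medskip
{\em The fields}. From a uniform innovation $\varepsilon_j$ we extract independent uniform variables $U_j$, $\xi_{k,j}$,
$\xi'_{k,j}$, $k\ge1$, on $[0,1]$. Fix $\omega=(\omega_k)_{k\geq1}$ with $\omega_k\in\{0,1\}$. Let $S_{k,j}=1$ if
$\xi'_{k,j}\le(1+\omega_k\theta_k)/2$ and $S_{k,j}=-1$ otherwise. Let $J_k(i)$ be the site of $i+[-m_k,m_k]^d$ at which
$\xi_{k,\cdot}$ is smallest, and put $\sigma_{k,i}=S_{k,J_k(i)}$. The fields $(\sigma_{k,i})_i$ are independent for
different $k$. The $k$th one is $2m_k$-dependent with mean $\omega_k\theta_k$.

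In case (a), $X_i$ is obtained from $U_i$ by replacing, for each $k$, its binary digit of rank $l_k$ by
$(1+\sigma_{k,i})/2$. The marginal density is
$$f(x)=\ind{[0,1]}(x)\prod_k\big(1+\omega_k\theta_k\Psi(t_kx)\big),$$
which lies between $1/2$ and $2$ on $[0,1]$.

In case (b), $X_i$ is the quantile of order $U_i$ of the density $\phi(x)\big(1+\sum_ka_k\sigma_{k,i}\sin t_kx\big)$,
which lies between $\phi/2$ and $3\phi/2$. The $X_i$ are independent given the signs, so the bivariate densities are
uniformly bounded. The marginal density
$$f(x)=\phi(x)\Big(1+\sum_k\omega_kAs_k\sin t_kx\Big)$$
is positive and bounded. It is Lipschitz because $s_kt_k=O(t_k^{-1/2})$ is summable. Finally,
$|\int_{-\infty}^x\phi(y)\sin(ty)dy|\le2\phi(x)/t$ for all $x$, by the second mean value theorem and oddness. Hence, when
the signs are allowed to vary in $[-1,1]$, the derivative of the quantile in $\sigma_{k,i}$ is at most
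$4a_k/t_k\le1/t_k$ in absolute value.

In both cases, changing $\sigma_{k,i}$ moves $X_i$ by at most $2/t_k$. Resampling $\varepsilon_0$ can change
$\sigma_{k,i}$ only if $|i|\le m_k$ and $J_k(i)=0$ before or after the resampling. This has probability at most $2/V_k$.
So, for $i\ne0$,
$$
\delta_i\le\sum_{k\,:\,m_k\ge|i|}\frac{2\sqrt2}{t_k\sqrt{V_k}}\le\kappa D\sum_{k\,:\,m_k\ge|i|}a_k^{-2}m_k^{-3d/2}.
$$
This is $O(|i|^{-3d/2})$ in case (a). It is $O(|i|^{-\gamma})$ in case (b) if $(t_k)$ increases fast enough. Therefore
all these fields belong to the required class.

\medskip
{\em The risk of the best bandwidth}. Let $\mu_1(y)$ and $\mu_2(y)$ be the mean squares over a period of $K_y*\Psi$ and of
$K_y*\Psi-\Psi$. We have $\mu_1\le1$. Since $\Psi$ has mean zero, Parseval's formula shows that $\mu_1(y)\to0$ as
$y\to\infty$ and $\mu_2(y)\to0$ as $y\to0$.

\begin{lemma}\label{oracle}
There is a constant $\kappa_1$, depending only on $d$ and $K$, with the following property. Given $A$, $D$ and
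$y_0,y_1>0$, if $(t_k)$ increases fast enough, then for all $k$, all $\omega$ and $y\in\{y_0,y_1\}$,
$$
\E\,\ISE_{n_k}(y/t_k)\le\kappa_1s_k^2\Big(\frac1{Dy}+\mu_1(y)+\omega_kA^2\mu_2(y)\Big).
$$
\end{lemma}

Take $A^2=432\kappa_1\lambda$, $\pi_1=1/2$ and $\pi_0=\frac14\exp(-2\cdot8^dA^2)$. Choose $y_1$ and $y_0$ such that
$A^2\mu_2(y_1)\le1$ and $\mu_1(y_0)\le\pi_0$, and then $D\ge\max\{1,1/y_1,1/(y_0\pi_0)\}$. With $z_k=A^2s_k^2/36$,
Lemma \ref{oracle} gives
\begin{equation}\label{best}
\E\,\ISE_{n_k}(y_{\omega_k}/t_k)\le\frac{\pi_{\omega_k}z_k}{2\lambda}.
\end{equation}

{\em The lower bound}. Fix $k$ and all $\omega_l$, $l\ne k$. Let $\P_0,\P_1$ be the laws of the observations on
$\Lambda_{n_k}$, and $f^0,f^1$ the marginal densities, for $\omega_k=0$ and $\omega_k=1$. The formulas for $f$ give
$\|f^1-f^0\|\ge As_k/3=2\sqrt{z_k}$. In case (b) we use here that
$\int\phi(x)^2\sin^2(tx)dx=(1-e^{-t^2})/(4\sqrt\pi)\ge1/9$ for $t\ge2$.

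Condition on all the uniform variables except the $\xi'_{k,j}$. The observations are then a function of the signs
$S_{k,j}$ with $j\in\mathcal J=J_k(\Lambda_{n_k})$, and each of these signs contributes at most $\theta_k^2$ to the
relative entropy. A site of $\mathcal J$ minimizes $\xi_{k,\cdot}$ on one of the $2^d$ cubes of $(m_k+1)^d$ sites which
have it as a corner. Hence
$$
\E|\mathcal J|\le(n_k+2m_k)^d\,\frac{2^d}{(m_k+1)^d}\le8^d\frac{N_k}{V_k}
\qquad\text{and}\qquad \mathrm{KL}(\P_1\,|\,\P_0)\le8^dA^2 .
$$
Let $E=\{\|\tilde f_{n_k}-f^0\|^2\ge z_k\}$. If $\P_1(E)\le1/2$, the triangle inequality gives
$\P_1(\|\tilde f_{n_k}-f^1\|^2\ge z_k)\ge\pi_1$. Otherwise the inequality
$\mathrm{KL}(\P_1\,|\,\P_0)\ge\P_1(E)\log(1/\P_0(E))-\log2$ gives $\P_0(E)\ge\pi_0$. So, for at least one value of
$\omega_k$, we have $\P(\|\tilde f_{n_k}-f\|^2\ge z_k)\ge\pi_{\omega_k}$. By (\ref{best}) and Markov's inequality, this
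value satisfies
\begin{equation}\label{bad}
\P\Big(\|\tilde f_{n_k}-f\|^2>\lambda\inf_b\ISE_{n_k}(b)\Big)\ge\frac{\pi_0}2,\qquad
\E\|\tilde f_{n_k}-f\|^2\ge\lambda\inf_b\E\,\ISE_{n_k}(b).
\end{equation}
Now draw $\omega$ by tossing a fair coin. For every $k$, (\ref{bad}) holds with probability at least $1/2$. By Fatou's
lemma, some $\omega$ satisfies (\ref{bad}) for infinitely many $k$. This proves Theorem \ref{impossible}.

\subsection{Proof of Theorem \ref{wiener}}\label{sec:wiener}

The function $G$ is Lipschitz by \textbf{(A1)}. Applying Lemma \ref{key} with $u=\pm2^{-2kd}$ on each shell
$2^k<|j|\le2^{k+1}$, we get
\begin{equation}\label{ties}
\sum_{j\ne0}\P\big(|X_0-X_j|\le|j|^{-2d}\big)\le3^d+\kappa\sum_{k\ge0}\big(2^{-kd}+2^{-k\alpha}\big)<\infty .
\end{equation}
In particular $\E\tau_\Lambda\le\sum_j\P(X_0=X_j)<\infty$. We begin with the case $\psi=\phi$. Put
$$
W(b)=Nb\int_\R\phi(bt)|e_\Lambda(t)|^2dt\qquad\text{and}\qquad L(x)=e^{-x^2/2}.
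$$

\begin{lemma}\label{local}
Assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}}. There is $c\in(0,1)$ such that, with $\ell(b)=b^{-c/(4d)}$ and
$$
W^\circ(b)=\frac1N\sum_{\substack{i,j\in\Lambda\\|i-j|\le\ell(b)}}L\Big(\frac{X_i-X_j}b\Big),
$$
we have $\E|W(b)-W^\circ(b)|\le\kappa b^\eta$ for all $\Lambda$ and all $b\in(0,1]$.
\end{lemma}

Consider a pair with $0<|i-j|\le\ell(b)$. If $|X_i-X_j|>\sqrt b$, its term in $W^\circ(b)$ is at most $e^{-1/(2b)}$.
Otherwise $|X_i-X_j|\le\sqrt b\le\ell(b)^{-2d}\le|i-j|^{-2d}$. Consequently
\begin{align*}
\E\sup_{b\le b_0}|W^\circ(b)-\tau_\Lambda|\le{}&\sum_{|j|>\ell(b_0)}\P(X_0=X_j)+\kappa\sup_{b\le b_0}\ell(b)^de^{-1/(2b)}\\
&+\sum_{j\ne0}\P\big(0<|X_0-X_j|\le\sqrt{b_0}\wedge|j|^{-2d}\big).
\end{align*}
The right side does not depend on $\Lambda$. It tends to $0$ with $b_0$, by (\ref{ties}) and dominated convergence. Fix
$q\in(0,1)$. Summing the bound of Lemma \ref{local} over the points $b=q^l$, we find that
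$\sup_\Lambda\E\sup_{l\ge l_0}|W(q^l)-\tau_\Lambda|\to0$ as $l_0\to\infty$. Since $W(b)/b$ is nonincreasing,
$$
qW(q^l)\le W(b)\le q^{-1}W(q^{l+1})\qquad\text{for }q^{l+1}\le b\le q^l .
$$
Letting $q\to1$, we obtain the convergence for $\psi=\phi$. By scaling and linearity, it holds for all finite linear
combinations of the functions $e^{-pt^2}$, $p>0$.

We have $\frac NT\int_{-T}^T|e_\Lambda|^2\le W(1/T)/\phi(1)$. For a small fixed $b_0$, the supremum of the left side over
$T\ge1/b_0$ has therefore a bounded mean. The supremum over $1\le T\le1/b_0$ is at most $1/b_0$ times the value at
$T=1/b_0$. Hence $\sup_\Lambda\E\Xi_\Lambda<\infty$.

For a general $\psi$ we use Karamata's device. Given $A\ge1$, write $\psi=\psi_0+\psi_1$, where $\psi_0$ is even,
continuous and compactly supported and $|\psi_1(t)|\le\kappa|t|^{-\sigma}\ind{|t|>A}$. The product $e^{t^2}\psi_0(t)$ is
a continuous function of $e^{-t^2}\in[0,1]$. So, for any $\zeta>0$, there is a polynomial $P$ such that
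$\psi_2(t)=\psi_0(t)-e^{-t^2}P(e^{-t^2})$ satisfies $|\psi_2(t)|\le\zeta e^{-t^2}$. By (\ref{Xi}), which uses only the
definition of $\Xi_\Lambda$, the function $\psi_1+\psi_2$ contributes at most
$\kappa(\Xi_\Lambda+\tau_\Lambda)(A^{1-\sigma}+\zeta)$ to the quantity in the theorem, for all $b\le1$. Since $A$ and
$\zeta$ are arbitrary, Theorem \ref{wiener} follows.

\section{Appendix}

{\em Proof of Lemma \ref{key}}. For $k\ge0$, let $\Sigma_k=\{j\,;\,2^{k+1}<|j|\le2^{k+2}\}$ and
$$
A_k=\sup_{m,m',u}\ \sum_{j\in\Sigma_k}\left|\P\big(X_0^{(m)}-X_j^{(m')}\le u\big)-G(u)\right|,
\qquad S_k=1+\sum_{l<k}A_l .
$$
It suffices to show that $A_k\le\kappa2^{-k\alpha}$. Fix $k,m,m',u$ and put
$$
Y=X^{(m\wedge2^k)},\quad Y'=X^{(m'\wedge2^k)},\quad D_i=|X_i^{(m)}-Y_i|,\quad D_i'=|X_i^{(m')}-Y_i'| .
$$
By \textbf{(A2)}, $\|D_i\|_2+\|D_i'\|_2\le\kappa2^{-k\beta}$. The variable $Y_0$ is independent of the family
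$(Y_j')_{j\in\Sigma_k}$. Hence $G(u)=\P(Y_0-Y_j'\le u)$ for $j\in\Sigma_k$, and the term of index $j$ is at most
$$
\P\big(|Y_0-Y_j'-u|\le2D_0\big)+\P\big(|Y_0-Y_j'-u|\le2D_j'\big).
$$
After a shift by $-j$, the sum of the second probabilities has the same form as the sum of the first ones, with
$(m',m,-u)$ in place of $(m,m',u)$. So we only consider the first sum. It equals
$$
\E\,\nu([Z-2D_0,Z+2D_0]),\qquad\text{where }Z=Y_0-u\ \text{ and }\ \nu(I)=\#\{j\in\Sigma_k\,;\,Y_j'\in I\}.
$$
The variable $Z$ has a bounded density and is independent of $\nu$, but $D_0$ may depend on both.

For $t>0$, let $\nu_t(x)=\nu([x-t,x+t])/(2t)$. Let $\mathcal M$ be the centered Hardy-Littlewood maximal operator, which
is bounded on $\mathbb L^2(\R)$ (see \cite{Stein}, Chapter I). For all $s\ge0$,
$$
\nu([x-s,x+s])\le\int_{x-s-t}^{x+s+t}\nu_t(y)dy\le2(s+t)\,\mathcal M\nu_t(x).
$$
Separating the cases $2D_0\le t$ and $2D_0>t$, we get
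$$\nu([Z-2D_0,Z+2D_0])\le\nu([Z-t,Z+t])+8D_0\,\mathcal M\nu_t(Z).$$
By independence, $\E(\mathcal M\nu_t(Z))^2\le\|f\|_\infty\E\|\mathcal M\nu_t\|^2\le\kappa\E\|\nu_t\|^2$. The
Cauchy-Schwarz inequality now gives
\begin{equation}\label{shell}
\E\,\nu([Z-2D_0,Z+2D_0])\le\kappa2^{kd}t+\kappa2^{-k\beta}\big(\E\|\nu_t\|^2\big)^{1/2}.
\end{equation}
Split $\Sigma_k$ into $4^d$ sets of diameter at most $2^{k+1}$. The part of $\nu_t$ coming from one of these sets has
squared norm at most $(2t)^{-1}$ times the number of pairs $(j,j')$ in the set with $|Y_j'-Y_{j'}'|<2t$. The differences
$j-j'$ belong to $\{|l|\le2\}$ or to the shells $\Sigma_0,\dots,\Sigma_{k-1}$. Since $G$ is Lipschitz,
$$
\E\|\nu_t\|^2\le\frac{\kappa2^{kd}}t\sum_{|l|\le2^{k+1}}\P\big(|Y_0'-Y_l'|<2t\big)\le\frac{\kappa2^{kd}}t\big(2^{kd}t+S_k\big).
$$
We take $t=2^{-k(d+\alpha)}$. Then $\E\|\nu_t\|^2\le\kappa2^{k(2d+\alpha)}S_k$. As $\beta-d=3\alpha/2$, (\ref{shell})
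yields
$$
A_k\le\kappa2^{-k\alpha}S_k^{1/2}.
$$
Thus $S_{k+1}\le(1+\kappa2^{-k\alpha})S_k$. The sequence $(S_k)$ is therefore bounded, and Lemma \ref{key} follows.

\bigskip
The proofs of Lemmas \ref{linear} and \ref{local} use the same approximation. We may assume that $\beta\le2d$. Fix
$\theta\in(1/\beta,1/d)$ and put $c=\min\{1-\theta d,\theta\beta-1\}$. For $b\in(0,1]$, let $m=\lceil b^{-\theta}\rceil$
and $\ell=b^{-c/(4d)}$. Then
\begin{equation}\label{scales}
1\le\ell\le m\qquad\text{and}\qquad m^db+\frac{\ell^d\,r(m)}{b}+\ell^{-\alpha}\le\kappa b^\eta .
\end{equation}
Let $H$ be the real Hilbert space of complex functions with inner product
$\langle u,v\rangle=\mathrm{Re}\int u\bar v\phi$. Let $F(x)\in H$ be the function $s\mapsto e^{\mathrm isx/b}$. We have
$$
\langle F(x),F(y)\rangle=L\Big(\frac{x-y}b\Big),\qquad\|F(x)-F(y)\|_H\le\frac{|x-y|}{b}.
$$
Put $Z_i=F(X_i)-\E F(X_0)$ and $\overline Z_i=F(X_i^{(m)})-\E F(X_0)$. The sum $\sum_{i\in\Lambda}Z_i$ is the function
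$s\mapsto Ne_\Lambda(s/b)$, and $W(b)=N^{-1}\|\sum_{i\in\Lambda}Z_i\|_H^2$.

\begin{lemma}\label{hilbert}
Assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}}. For all $v\in H$, all $\Lambda$ and all $b\in(0,1]$,
\begin{itemize}
\item[\emph{(i)}] $\E\langle v,\overline Z_0\rangle^2\le\kappa b\|v\|_H^2$,
\item[\emph{(ii)}] $\E\|\sum_{i\in\Lambda}Z_i\|_H^2+\E\|\sum_{i\in\Lambda}\overline Z_i\|_H^2\le\kappa|\Lambda|$,
\item[\emph{(iii)}] $\E\|\sum_{i\in\Lambda}(Z_i-\overline Z_i)\|_H^2\le\kappa b^\eta|\Lambda|$.
\end{itemize}
\end{lemma}

\noindent{\em Proof of Lemma \ref{hilbert}}. By \textbf{(A1)} and Plancherel's formula,
$$
\E\langle v,\overline Z_0\rangle^2\le\|f\|_\infty\int_\R\langle v,F(x)\rangle^2dx\le2\pi b\,\|f\|_\infty\int_\R|v|^2\phi^2,
$$
which gives (i). Let each of $Y$ and $Y'$ be one of the fields $X$ and $X^{(m)}$. Integrating by parts,
$$
c_j:=\E L\Big(\frac{Y_0-Y_j'}b\Big)-\int_\R L\Big(\frac ub\Big)dG(u)=-\int_\R\big(\P(Y_0-Y_j'\le bu)-G(bu)\big)L'(u)du .
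$$
Since $\int|L'|=2$, Lemma \ref{key} gives
\begin{equation}\label{cov}
\sum_{j\in\Z^d}|c_j|\le\kappa\qquad\text{and}\qquad\sum_{|j|>\ell}|c_j|\le\kappa\ell^{-\alpha}.
\end{equation}
Now $c_j=\E\langle F(Y_0)-\E F(X_0),F(Y_j')-\E F(X_0)\rangle$, so (ii) follows. In (iii), the covariance at lag $j$ is
a signed sum of four such coefficients, and it is also at most $r(m)^2/b^2$ in absolute value. We use the first fact for
$|j|>\ell$ and the second for $|j|\le\ell$. This gives the bound $\kappa|\Lambda|(\ell^{-\alpha}+\ell^dr(m)^2/b^2)$, and
(\ref{scales}) ends the proof.

\pf{linear} Take $b=1/S$ and $\tilde v(s)=Sv(Ss)/\phi(s)$. This function vanishes outside $[-1,1]$, so
$\|\tilde v\|_H^2\le\kappa S\|v\|^2$. Moreover $\mathrm{Re}\int e_\Lambda\bar v=N^{-1}\langle\sum_{i\in\Lambda}Z_i,\tilde v\rangle$.
The field $\overline Z$ is $2m$-dependent. Hence (i) and (iii) of Lemma \ref{hilbert} give
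$$
\E\Big\langle\sum_{i\in\Lambda}Z_i,\tilde v\Big\rangle^2\le\kappa N\big(m^db+b^\eta\big)\|\tilde v\|_H^2 ,
$$
and we conclude by (\ref{scales}).

\pf{oracle} Fix $k$, $y$ and $b=y/t_k$. The symbols $o$ and $O$ refer to $t_k\to\infty$ with $A$, $D$, $y$ and
$t_1,\dots,t_{k-1}$ fixed. Terms which are $o(s_k^2)$ can be absorbed in $s_k^2/(Dy)$.

We first suppress the levels $l>k$. In case (a) we leave the corresponding digits of $U_i$ unchanged, and in case (b) we
set $\sigma_{l,i}=0$. This moves each $X_i$ by at most $2/t_{k+1}$, and it changes $f$ by at most
$\kappa\sum_{l>k}\theta_l$ in norm. Translation is continuous in $\mathbb L^2(\R)$. So the change in
$(\E\,\ISE_{n_k}(b))^{1/2}$ is as small as we wish, uniformly in $\omega$, when the $t_l$, $l>k$, are large enough. It
remains to treat the modified field, which involves only finitely many values of $(\omega_1,\dots,\omega_k)$.

Given the signs, its values are independent with densities $p_i=u_i+a_k\sigma_{k,i}v_i$, where
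\begin{align*}
u_i(x)&=\ind{[0,1]}(x)\prod_{l<k}\big(1+\sigma_{l,i}\Psi(t_lx)\big), & v_i(x)&=u_i(x)\Psi(t_kx) &&\text{in case (a)},\\
u_i(x)&=\phi(x)\Big(1+\sum_{l<k}a_l\sigma_{l,i}\Psi(t_lx)\Big), & v_i(x)&=\phi(x)\Psi(t_kx) &&\text{in case (b)}.
\end{align*}
Let $u=\E u_i$ and $v=\E v_i$. The marginal density is $u+\omega_kAs_kv$. Let $\bar p$ and $\bar\sigma$ be the averages of
$p_i$ and $\sigma_{k,i}$ over $\Lambda_{n_k}$. Given the signs, the estimator has mean $K_b*\bar p$ and integrated variance
at most $\|K\|^2/(N_kb)\le\|K\|^2s_k^2/(Dy)$. Its conditional bias is the sum of four terms,
$$
K_b*(\bar p-u-a_k\bar\sigma v)+(K_b*u-u)+a_k(\bar\sigma-\omega_k\theta_k)K_b*v+\omega_kAs_k(K_b*v-v).
$$

The functions $u_i$ and $v_i$ have norms at most $2^k$. They form a $2m_{k-1}$-dependent field (deterministic if $k=1$)
which is independent of $(\sigma_{k,i})_i$. So the first term has mean squared norm $O(1/N_k)=o(s_k^2)$.

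In case (a), $u$ is a step function, so $\|K_b*u-u\|^2=O(t_k^{-1})$, while $s_k^2$ is of order $t_k^{-1/2}$. In case (b),
$u''\in\mathbb L^2(\R)$, so $\|K_b*u-u\|^2=O(t_k^{-4})$, while $s_k^2$ is of order $t_k^{-3}$. In both cases the second
term has squared norm $o(s_k^2)$.

Finally, $v(x)=h(x)\Psi(t_kx)$, where $h$ is $u$ or $\phi$. The function $h$ does not depend on $t_k$, and $\|h\|\le2$. By
continuity of translation, $K_b*v$ differs from $h\cdot(K_y*\Psi)(t_k\,\cdot)$ by $o(1)$ in norm. Averaging the periodic
factor, we get
$$
\|K_b*v\|^2\le4\mu_1(y)+o(1)\qquad\text{and}\qquad\|K_b*v-v\|^2\le4\mu_2(y)+o(1).
$$
Since $a_k^2\mathrm{Var}(\bar\sigma)\le a_k^2(4m_k+1)^d/N_k\le2^ds_k^2$, these estimates bound the last two terms as
required.

\pf{local} By (ii) and (iii) of Lemma \ref{hilbert}, we may replace $W(b)$ by
$N^{-1}\|\sum_{i\in\Lambda}\overline Z_i\|_H^2$, with an error of mean at most $\kappa b^\eta$. Tile $\Z^d$ with cubes of
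$(2m)^d$ sites. Write $Q\sim Q'$ if two cubes are at distance at most $1$, which includes $Q=Q'$. Otherwise their distance
exceeds $2m$. Put $N_Q=|\Lambda\cap Q|$ and $S_Q=\sum_{i\in\Lambda\cap Q}\overline Z_i$. Then
$$
\Big\|\sum_{i\in\Lambda}\overline Z_i\Big\|_H^2=U+U',\qquad U=\sum_{Q\not\sim Q'}\langle S_Q,S_{Q'}\rangle,\qquad
U'=\sum_{Q\sim Q'}\langle S_Q,S_{Q'}\rangle .
$$
The product of two terms of $U$ has mean zero unless each cube of either pair is a neighbor of a cube of the other pair.
Indeed, in the opposite case one of the four sums is centered and independent of the other three. So each term of $U$ is
correlated with at most $(2\cdot3^d)^2$ terms. For $Q\not\sim Q'$, we condition on $S_{Q'}$ and apply (i) and then (ii) of
Lemma \ref{hilbert}:
$$
\E\langle S_Q,S_{Q'}\rangle^2\le\kappa N_Q^2\,b\ \E\|S_{Q'}\|_H^2\le\kappa m^db\,N_QN_{Q'} .
$$
It follows that $\E U^2\le\kappa m^db\,N^2$.

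The sum $U'$ involves at most $(6m)^dN$ pairs of sites, among which are all the pairs with $|i-j|\le\ell$. By
\textbf{(A1)}, $0\le\langle F(x),\E F(X_0)\rangle\le\kappa b$ for all $x$. Hence replacing each
$\langle\overline Z_i,\overline Z_j\rangle$ by $L((X_i^{(m)}-X_j^{(m)})/b)$ changes $U'$ by at most $\kappa Nm^db$. After
this replacement, the pairs with $|i-j|>\ell$ give a nonnegative contribution, whose mean is at most
$\kappa N(m^db+\ell^{-\alpha})$ by (\ref{cov}). In the other pairs we replace $X^{(m)}$ by $X$. Since $L$ is Lipschitz,
the mean absolute error is at most $\kappa N\ell^dr(m)/b$. What remains is $NW^\circ(b)$, and Lemma \ref{local} follows from
(\ref{scales}).

\end{document}
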